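# Uniform Limits of Differentially Dissipative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential dissipativity is verified through a matrix inequality in the Jacobians of a model and a state-dependent storage matrix. A model can be uniformly close to a plant and yet have unrelated Jacobians. We ask whether the plant nevertheless inherits a quadratic differential storage function from certified models of the same order. Consider a $(Q,S,R)$ supply with $R\preceq0$, and a plant whose states can all be reached from the origin along trajectories with controllable linearization. We show that a subsequence of the storage matrices converges almost everywhere, and that the limit is a storage matrix of the plant along every trajectory with controllable linearization. This is proved in two settings. In the first, the velocities of the plant span the state space almost everywhere, the models rest at the origin, and the storage matrices have a common positive lower bound. No derivative bounds are needed. In the second, the model Jacobians are uniformly bounded on compact sets and the plant satisfies a short-time controllability condition. We also give a planar contracting system with a uniform neighborhood in which no system has an input-independent Riemannian contraction metric. In contrast, if the supply matrix has more positive eigenvalues than there are inputs, every system is a uniform limit of certified ones.

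## 1 Introduction

Dissipativity [2] expresses stability and performance through a storage function. Its differential version [4], like contraction analysis [3], places the storage on variations of trajectories. Verhoek, Koelewijn, Haesaert and Tóth [1] characterize differential dissipativity with storage $\delta x^\top M(x)\delta x$ by a matrix inequality. They show that for $R\preceq0$ this inequality implies incremental dissipativity.

In practice the inequality is checked on a model, and models are sometimes fitted together with their metrics [9]. A good fit controls the values of a vector field. The inequality, however, involves the derivatives of both the field and the metric. This leads to the question: *can a system that fails the test be made to pass it by a uniformly small perturbation?*

There are reasons to expect that it can, at least if the system is incrementally dissipative. The incremental gain is determined by the linearizations [6], but switched linear systems show that a family of linear systems may require non-quadratic Lyapunov or storage functions [7, 8]. The natural differential storage is therefore a Finsler metric [5]. The usual obstruction to a quadratic storage involves a few Jacobians, which a uniformly small perturbation can change at will. Moreover, rapidly oscillating Riemannian metrics approximate Finsler metrics [10]. Oscillating models with oscillating storage matrices might thus close the gap. To our knowledge, this possibility has not been examined.

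Our contributions are:

1. A rigidity theorem for $R\preceq0$. Under the controllability and model assumptions A1 and A2, or A1 and A3, the storage matrices cannot oscillate, and the plant inherits a quadratic storage along its regular trajectories (Theorem 5).
2. A planar contracting system that cannot be uniformly approximated by planar systems with input-independent Riemannian contraction metrics, with no bound imposed on the metrics or on any derivative (Theorem 9).
3. The opposite behavior for supply matrices with more positive eigenvalues than inputs. Any prescribed positive definite storage matrix then certifies a dense set of systems (Theorem 8).

The first result is in the spirit of the Eliashberg–Gromov theorem, by which a diffeomorphism that is a uniform limit of symplectomorphisms is symplectic. The third uses Gromov's convex integration. Both subjects are treated in [11].

Section 2 defines the problem and Section 3 proves the rigidity results. Section 4 removes the sign condition on $R$. Section 5 gives examples and Section 6 concludes.

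**Notation.** The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. For $P\succeq0$, we write $|\xi|_P=(\xi^\top P\xi)^{1/2}$. A vector is *positive* if all its entries are. The convex hull is denoted by $\mathrm{co}$, and "almost every" refers to Lebesgue measure.

## 2 Problem definition

We consider systems
$$\Sigma:\qquad \dot x=f(x,u),\qquad y=h(x,u).\tag{1}$$
Here $x\in\mathcal X\subseteq\mathbb R^n$, $u\in\mathcal U\subseteq\mathbb R^m$ and $y\in\mathbb R^{n_y}$. The sets $\mathcal X,\mathcal U$ are open, convex and contain the origin, and $f,h\in\mathcal C^1$. A *trajectory* is a solution in $\mathcal X$ on an interval $[0,T]$, $T>0$, with continuous input. Its *variations* are the solutions, with continuous $\delta u$, of
$$\delta\dot x=A\,\delta x+B\,\delta u,\qquad \delta y=C\,\delta x+D\,\delta u,\tag{2}$$
where $(A,B,C,D)=(\partial_xf,\partial_uf,\partial_xh,\partial_uh)$. The supply function is
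$$s(v,w)=\begin{pmatrix}v\\w\end{pmatrix}^{\!\top}\Pi\begin{pmatrix}v\\w\end{pmatrix},\qquad \Pi=\Pi^\top=\begin{pmatrix}Q&S\\S^\top&R\end{pmatrix}.$$

**Definition 1 (Certificate).** A $\mathcal C^1$ function $M\succeq0$ on $\mathcal X$ is a *certificate* of $\Sigma$ for $s$ if, for all $(x,u)\in\mathcal X\times\mathcal U$ and all $\xi,v$,
$$\xi^\top(\partial_fM)\xi+2\xi^\top M(A\xi+Bv)\le s(v,C\xi+Dv),\tag{3}$$
where $\partial_fM=\sum_if_i\,\partial M/\partial x_i$.

This is the matrix inequality of [1, Sec. 3.1]. There, $M$ is also required to satisfy $k_1I\preceq M\preceq k_2I$. We impose bounds only where stated. Integrating (3) gives, for every variation,
$$|\delta x(T)|^2_{M(x(T))}-|\delta x(0)|^2_{M(x(0))}\le\int_0^Ts(\delta u,\delta y)\,\mathrm dt.\tag{4}$$
Conversely, if $M\in\mathcal C^1$ satisfies (4) on all trajectories, differentiation at $T=0$ gives (3).

**Definition 2 (Uniform limit).** Models $\Sigma_k=(f_k,h_k)$ of the form (1) converge to the plant $\Sigma$, written $\Sigma_k\to\Sigma$, if $(f_k,h_k)\to(f,h)$ uniformly on compact subsets of $\mathcal X\times\mathcal U$.

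The model trajectories then converge to those of the plant, uniformly over compact families of plant trajectories. This follows from Grönwall's lemma and uses only the Lipschitz constant of the plant.

A trajectory is *regular* if (2) is controllable on $[0,T]$. In that case there are smooth functions $\psi_1,\dots,\psi_n$, vanishing at $0$ and $T$, such that the final state under the input
$$u+\textstyle\sum_ia_i\psi_i\tag{5}$$
has an invertible Jacobian with respect to $a$ at $a=0$. By the implicit function theorem, both endpoints of a regular trajectory can be moved slightly, and the new trajectory is again regular.

The problem is to decide whether $\Sigma$ satisfies (4) for some $M$ when $\Sigma_k\to\Sigma$ and each model has its own certificate $M_k$.

## 3 Main results

Throughout this section, $R\preceq0$ and $\Sigma_k\to\Sigma$.

### 3.1 Comparing the storage at two states

Call a $\mathcal C^1$ vector field $g$ *nonexpansive* for $M$ if
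$$\partial_gM+M\,\partial_xg+(\partial_xg)^\top M\preceq0.\tag{6}$$
By (3) with $v=0$, every field $f(\cdot,u)$ is nonexpansive for a certificate. Condition (6) is linear in $g$, so it is preserved by positive combinations. Evaluating it on the vector $g$ shows that the speed $|g|_M$ is nonincreasing along $\dot x=g(x)$.

This is Krasovskii's observation; see [13] for its use with inputs. It matters here because the velocity is a variation that can be computed without differentiating the model.

Given $u_1,\dots,u_r\in\mathcal U$, put $F=[f(\cdot,u_1)\ \cdots\ f(\cdot,u_r)]$. Let $\Psi(x,a)$ be the state reached at time one from $x$ under $\dot x=F(x)a$. Then $\partial_a\Psi(x,0)=F(x)$. Define $F_k,\Psi_k$ in the same way for the models.

**Lemma 3 (Two-point inequality).** *Let every $f_k(\cdot,u)$ be nonexpansive for $M_k\succeq0$. Suppose that $a$ is positive, $z=\Psi(x,a)$, and $\partial_a\Psi(x,a)$ has rank $n$. Then for any sequences $x_k\to x$ and $z_k\to z$, there are $a_k\to a$ such that, for large $k$,*
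$$|F_k(z_k)a_k|_{M_k(z_k)}\le|F_k(x_k)a_k|_{M_k(x_k)}.$$

*Proof.* The maps $\Psi_k(x_k,\cdot)$ converge to $\Psi(x,\cdot)$ uniformly near $a$. Lemma 12 in the Appendix gives $a_k\to a$ with $\Psi_k(x_k,a_k)=z_k$. For large $k$ the vector $a_k$ is positive, so the speed of $F_ka_k$ does not increase from $x_k$ to $z_k$. ∎

The two sequences can be chosen independently. If $M_k$ oscillated, we could put $x_k$ in a trough and $z_k$ on a crest.

To use this, call $(M_k)$ *bounded at $x$* if $M_k(x_k)$ is bounded whenever $x_k\to x$. Equivalently, the $M_k$ are uniformly bounded near $x$. Say that $(M_k)$ *settles at $x$ to $P$* if $M_k(x_k)\to P$ whenever $x_k\to x$.

Suppose that $(M_k)$ is bounded at every point of a nonempty open set $\mathcal X_0$. The distance functions to the graphs of the $M_k$ are 1-Lipschitz. After passing to a subsequence, they converge locally uniformly to a function $d$. For $x\in\mathcal X_0$, put
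$$\mathcal M(x)=\{P:d(x,P)=0\}.\tag{7}$$
These sets are nonempty, compact and locally bounded, and $\mathcal M$ has a closed graph. Every $P\in\mathcal M(x)$ is the limit of a whole sequence $M_k(x_k)$ with $x_k\to x$. Every cluster point of $M_k(x_k)$, for any $x_k\to x$, belongs to $\mathcal M(x)$.

Hence $(M_k)$ settles at the points of the Borel set
$$G=\{x\in\mathcal X_0:\mathcal M(x)\text{ is a singleton}\}.$$
The limit, denoted by $M$, is continuous on $G$.

### 3.2 Passage to the limit

**Lemma 4 (Limit inequality).** *Let $M_k$ be a certificate of $\Sigma_k$ for $\sigma_ks$, where $0\le\sigma_k\to\sigma$. Consider a trajectory of $\Sigma$ such that $(M_k)$ settles at $x(0)$ to $P_0$ and at $x(T)$ to $P_1$. Suppose that $P_1\succ0$, or that the Jacobians of the $f_k$ are uniformly bounded on compact sets. Then every variation satisfies*
$$|\delta x(T)|_{P_1}^2-|\delta x(0)|_{P_0}^2\le\sigma\int_0^Ts(\delta u,\delta y)\,\mathrm dt.$$
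*If $\delta x(0)=0$, no assumption at $x(0)$ is needed.*

*Proof.* For $\lambda\in[0,\varepsilon]$, let $x_k(t,\lambda),y_k(t,\lambda)$ be the response of $\Sigma_k$ to the initial state $x(0)+\lambda\delta x(0)$ and the input $u+\lambda\delta u$. By (4),
$$|\partial_\lambda x_k(T,\lambda)|^2_{M_k(x_k(T,\lambda))}\le|\delta x(0)|^2_{M_k(x_k(0,\lambda))}+\sigma_k\int_0^Ts(\delta u,\partial_\lambda y_k)\,\mathrm dt.$$
Fix $\eta>0$. For small $\varepsilon$ and large $k$, the two storage matrices are within $\eta$ of $P_1$ and $P_0$, respectively.

If $P_1\succ0$, take $\eta$ so small that $P_1-\eta I\succeq0$, and bound the left side below by $|\partial_\lambda x_k|^2_{P_1-\eta I}$. If the Jacobians are bounded, then $|\partial_\lambda x_k|\le c$ for a fixed $c$, and we use the lower bound $|\partial_\lambda x_k|^2_{P_1}-\eta c^2$.

In both cases the lower bound is convex in $\partial_\lambda x_k$, while $s$ is concave in its second argument. As in [1, Sec. 3.2], we average over $\lambda$. Jensen's inequality replaces both derivatives by difference quotients over $[0,\varepsilon]$. Now let $k\to\infty$, then $\varepsilon\to0$, and finally $\eta\to0$. ∎

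### 3.3 Inheritance of a quadratic storage function

We assume:

**A1.** Every state is the endpoint of a regular trajectory of $\Sigma$ that starts at the origin.

In addition, we need one of the following:

**A2.** The set $f(x,\mathcal U)$ spans $\mathbb R^n$ for almost every $x$. Moreover, $f_k(0,0)=0$ and $M_k\succeq k_1I$ for a common $k_1>0$.

**A3.** The Jacobians of the $f_k$ are uniformly bounded on compact sets. Moreover, there is a continuous input $u_*$ such that, for almost every initial state, every segment of the resulting plant trajectory is regular.

The spanning condition says that the $n$ components of $f(x,\cdot)$ are linearly independent functions. It can hold with a single input in any dimension, but for input-affine plants it requires $n\le m+1$. The Jacobian bound in A3 holds when the models share a compact differential parameter-varying inclusion in the sense of [1]. Neither alternative assumes an upper bound on $M_k$ or on its derivatives.

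**Theorem 5 (Inherited differential dissipativity).** *Let $R\preceq0$, let $\Sigma_k\to\Sigma$, and let $M_k$ be a certificate of $\Sigma_k$ for $s$. Assume A1, and either A2 or A3. Then there are a subsequence, a set $G\subseteq\mathcal X$ of full measure, and a locally bounded function $M\succeq0$ on $\mathcal X$ such that:*

1. *at every $x\in G$, $M$ is continuous and $(M_k)$ settles to $M(x)$;*
2. *$\Sigma$ satisfies (4) on every regular trajectory, and on every trajectory with both endpoints in $G$.*

*Under A2, also $M\succeq k_1I$.*

*Proof.* We first construct $G$ under each alternative, and then extend $M$ to $\mathcal X$.

*Step 1: boundedness under A2.* Let $\mathcal X_0$ be the open set on which $f(x,\mathcal U)$ spans $\mathbb R^n$. Take $z\in\mathcal X_0$, $z_k\to z$ and $\bar u\in\mathcal U$.

By A1, a regular trajectory with some input $u$ joins $0$ to $z$. We may take $u$ smooth, with $u(0)=0$ and $u(T)=\bar u$. Indeed, approximate $u$ in $L_1$ by such inputs, with values in a fixed compact subset of $\mathcal U$. The endpoint maps of the families (5) converge in $\mathcal C^1$ near $a=0$. By Lemma 12, a small $a$ then restores the endpoint, and regularity is preserved.

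Lemma 12, now applied to the models, gives $a_k\to0$ such that $u_k=u+\sum_ia_{k,i}\psi_i$ steers $\Sigma_k$ from $0$ exactly to $z_k$. The time derivative of this model trajectory is a variation, with initial value $f_k(0,0)=0$. Hence (4) and $R\preceq0$ give
$$|f_k(z_k,\bar u)|^2_{M_k(z_k)}\le\int_0^T\big(\dot u_k^\top Q\dot u_k+2\dot u_k^\top S\dot y_k\big)\,\mathrm dt.$$
After integration by parts, the right side involves only $y_k$, $\dot u_k$ and $\ddot u_k$, so it is bounded. Apply this to $n$ values of $\bar u$ for which the vectors $f(z,\bar u)$ form a basis. Since $M_k\succeq0$, it follows that $M_k(z_k)$ is bounded. We can therefore define $\mathcal M$ on $\mathcal X_0$ by (7).

*Step 2: convergence under A2.* Near a given point of $\mathcal X_0$, choose $u_1,\dots,u_n$ such that $F$ is invertible. On a smaller neighborhood $N$, the matrix $\partial_a\Psi(x,a)$ is invertible for all sufficiently small $a$, uniformly in $x$.

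Fix a positive vector $b$. Let $I_b(x)$ be the smallest interval that contains $|F(x)b|_P$ for all $P\in\mathcal M(x)$. Let $x(\cdot)$ solve $\dot x=F(x)b$ in $N$. Lemma 3 with $a=(t'-t)b$ gives, in the limit,
$$\max I_b(x(t'))\le\min I_b(x(t))$$
whenever $t'-t>0$ is small. On a short time interval, these intervals thus have disjoint interiors. Only countably many of them can have positive length.

By Lemma 13, $I_b(x)$ is a single point for almost every $x\in N$. This holds simultaneously for all positive rational $b$, and the values $|F(x)b|_P$ for these $b$ determine $P$. Therefore $G$ has full measure.

*Step 3: boundedness and convergence under A3.* Let a regular plant trajectory of duration $\tau$ join $x$ to $z$, and let $x_k\to x$, $z_k\to z$. By Lemma 12, an input (5) with $a=a_k\to0$ steers $\Sigma_k$ from $x_k$ to $z_k$.

Let $\Phi_k$ be the transition matrix of the differential form along this model trajectory. Inequality (4) with $\delta u=0$ gives $\Phi_k^\top M_k(z_k)\Phi_k\preceq M_k(x_k)$. Also, $\|\Phi_k^{-1}-I\|\le e^{L\tau}-1$, where $L$ bounds $\|\partial_xf_k\|$ near the plant trajectory. Thus, for unit vectors $b$ and large $k$,
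$$|b|_{M_k(z_k)}\le|b|_{M_k(x_k)}+(e^{L\tau}-1)\|M_k(x_k)\|^{1/2}.\tag{8}$$

Suppose first that $M_k(0)$ is bounded. By A1 and (8), $(M_k)$ is bounded at every state, and we define $\mathcal M$ on $\mathcal X_0=\mathcal X$. Consider a compact piece of a trajectory with input $u_*$, all of whose segments are regular. By (8), there is a constant $c$ such that, for $t<t'$,
$$\max_{P\in\mathcal M(x(t'))}|b|_P-ct'\le\min_{P\in\mathcal M(x(t))}|b|_P-ct.$$
The counting argument of Step 2, with a countable dense set of unit vectors $b$, shows that $G$ has full measure.

It remains to exclude that $c_k=\|M_k(0)\|\to\infty$ along a subsequence. In that case the preceding paragraph applies to $M_k/c_k$, which is a certificate for $s/c_k$. Use Lemma 4 with $\sigma=0$ and $\delta x(0)=0$ along the trajectories of A1. By regularity, the limit of $M_k/c_k$ vanishes on the corresponding set $G$.

By A1 there is also a regular trajectory from $0$ to $0$. Move its initial state slightly to some $x\in G$. Then (8) gives $c_k\le e^{2L\tau}\|M_k(x)\|=o(c_k)$, a contradiction.

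*Step 4: extension.* Under either alternative, Lemma 4 gives (4) on trajectories with both endpoints in $G$. For variations with $\delta x(0)=0$, only the final state needs to lie in $G$.

Fix $z\in\mathcal X$. Let $E(a)$ be the endpoint map of the family (5) for a regular trajectory from $0$ to $z$. Whenever $E(a)\in G$, inequality (4) bounds each $|\partial_{a_i}E(a)|_{M(E(a))}$, uniformly for small $a$. Since $E$ is a local diffeomorphism, $M|_G$ is bounded near $z$.

For $z\notin G$, define $M(z)$ to be any cluster value of $M|_G$ at $z$. The extended function is locally bounded and continuous at the points of $G$. It retains any common lower bound of the $M_k$.

Finally, consider a regular trajectory from $x$ to $z$. Choose points $x^j\to x$ and $z^j\to z$ in $G$ with $M(x^j)\to M(x)$ and $M(z^j)\to M(z)$. They are joined by plant trajectories whose inputs converge uniformly to the given input. For fixed $\delta x(0)$ and $\delta u$, the variations converge as well. Passing to the limit in (4) completes the proof. ∎

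In particular, if all its trajectories are regular, the plant is differentially dissipative in the sense of [1] with a quadratic storage function. The counting argument has a classical counterpart in the almost everywhere single-valuedness of monotone operators [14].

### 3.4 Fully actuated systems

Call $\Sigma$ *fully actuated* if $0$ is an interior point of $\mathrm{co}\,f(x,\mathcal U)$ for every $x$. For such plants there is no exceptional set.

**Proposition 6 (Compactness of metrics).** *Let $\Sigma$ be fully actuated, let $f_k\to f$ locally uniformly, and let every $f_k(\cdot,u)$ be nonexpansive for a $\mathcal C^1$ function $M_k\succeq0$. If the $M_k$ are uniformly bounded on some ball, then a subsequence converges locally uniformly on $\mathcal X$.*

*Proof.* Fix $x_0$ and $\eta>0$. Choose $u_1,\dots,u_r$ and a positive $a^0$ such that $F(x_0)$ has rank $n$ and $F(x_0)a^0=0$. Then $\Psi(x_0,a^0)=x_0$. After scaling $a^0$ down, $\partial_a\Psi(x_0,a^0)$ has rank $n$. Hence any two points $x,z$ near $x_0$ satisfy the hypotheses of Lemma 3 with some $a$ near $a^0$.

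The velocity along the connecting curve obeys $\dot w=\partial_x(Fa)w$, and $z-x=\int_0^1w\,\mathrm dt$. If $a^0$ is small enough, then $|w(t)-(z-x)|\le\eta|z-x|$ on $[0,1]$. For all $x_k\to x$ and $z_k\to z$, we therefore obtain
$$|w_k'|_{M_k(z_k)}\le|w_k|_{M_k(x_k)},\tag{9}$$
where $w_k$ and $w_k'$ converge to vectors within $\eta|z-x|$ of $z-x$.

Let $\Omega$ be the nonempty open set of points at which $(M_k)$ is bounded. If $\Omega\ne\mathcal X$, some open ball in $\Omega$ has a boundary point $z\in\mathcal X\setminus\Omega$. Choose a basis $b_1,\dots,b_n$ such that $z-\rho b_j$ lies in this ball for all small $\rho>0$. Apply (9) to the pairs $(z-\rho b_j,z)$, with $\eta$ and then $\rho$ small enough that the limits of the vectors $w_k'$ form a basis. This shows that $(M_k)$ is bounded at $z$, a contradiction. Thus $\mathcal M$ can be defined on all of $\mathcal X$.

Let $P,P'\in\mathcal M(x)$, let $|b|=1$, and take $P''\in\mathcal M(x+\rho b)$ with $\rho$ small. Applying (9) in both directions gives
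$$|b|_{P'}\le|b|_{P''}+c\eta\le|b|_P+2c\eta,$$
where $c$ depends only on a local bound for $\mathcal M$. Letting $\eta\to0$ and exchanging $P$ and $P'$ yields $P=P'$. So $(M_k)$ settles at every point, which implies locally uniform convergence. ∎

**Corollary 7 (Inherited matrix inequality).** *In Theorem 5, suppose also that $\Sigma$ is fully actuated. Then one can take $G=\mathcal X$, with locally uniform convergence. Moreover, for every compact $K\subset\mathcal X\times\mathcal U$ and $\varepsilon>0$, some smooth $\tilde M\succeq0$ satisfies (3) on $K$ with $\varepsilon(|\xi|^2+|v|^2)$ added to the right side.*

*Proof.* The first claim follows from Proposition 6. Fix constant $u,\xi,v$ with $|\xi|^2+|v|^2=1$, and put $\mu=\xi^\top M\xi$. Dividing (4) by $T$ and letting $T\to0$ gives, in the sense of distributions,
$$f\cdot\nabla\mu\le s(v,C\xi+Dv)-2\xi^\top M(A\xi+Bv).$$
Convolve this inequality with a standard mollifier $\chi_\rho$. The right side converges locally uniformly. The commutator $f\cdot\nabla(\mu*\chi_\rho)-(f\cdot\nabla\mu)*\chi_\rho$ at $x$ equals
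$$\int(\mu(z)-\mu(x))\big[(f(x,u)-f(z,u))\cdot\nabla\chi_\rho(x-z)+\operatorname{div}_xf(z,u)\,\chi_\rho(x-z)\big]\,\mathrm dz.$$
The bracket is bounded in $L_1$ and $M$ is continuous. The commutator therefore tends to zero, uniformly on $K$ and in $\xi,v$. Take $\tilde M=M*\chi_\rho$ with $\rho$ small. ∎

## 4 Supply functions with unrestricted $R$

We now drop the condition $R\preceq0$ and keep the storage matrix fixed. Let $n_+$ be the number of positive eigenvalues of $\Pi$.

We use Gromov's theorem on ample relations [11, Sec. 2.4], [12, Ch. 4]. Let $\mathcal O\subseteq\mathbb R^d$ and $\mathcal R\subseteq\mathcal O\times\mathbb R^e\times\mathbb R^{e\times d}$ be open. A *slice* of $\mathcal R$ is obtained by fixing the first two arguments and the restriction of the matrix to a hyperplane. It is a subset of an $e$-dimensional affine space. The relation is *ample* if every path component of every slice has that whole space as its convex hull.

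The theorem states the following. Suppose that $\mathcal R$ is ample and that $H_0,J_0$ are continuous, with $(\zeta,H_0(\zeta),J_0(\zeta))\in\mathcal R$ for all $\zeta\in\mathcal O$. Then for every $\varepsilon>0$ there is $H\in\mathcal C^1$ with $|H-H_0|<\varepsilon$ and $(\zeta,H(\zeta),\partial H(\zeta))\in\mathcal R$ throughout $\mathcal O$.

**Theorem 8 (Closed or dense).** *Fix a $\mathcal C^1$ function $M\succ0$ on $\mathcal X$.*

1. *If $n_+>m$, then for every system (1) and $\varepsilon>0$, some system within $\varepsilon$ of it on all of $\mathcal X\times\mathcal U$ satisfies (3) strictly with this $M$.*
2. *If $\Pi$ is nonsingular and $n_+\le m$, the set of systems certified by $M$ is closed under uniform limits. It is empty if $n_+<m$.*

*Proof.* *Part 1.* Take $\mathcal O=\mathcal X\times\mathcal U$, $d=n+m$ and $e=n+n_y$. Given $(x,u)$ and a value of $(f,h)$, define the quadratic form
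$$\Theta(\xi,v,\xi',w)=s(v,w)-\xi^\top(\partial_fM)\xi-2\xi^\top M\xi'.$$
Strict inequality in (3) means that $\Theta$ is positive definite on the graph of the Jacobian of $(f,h)$. This defines an open relation $\mathcal R$. The last two terms of $\Theta$ are together positive definite on $\xi'=-\alpha\xi$ for large $\alpha$. Hence $\Theta$ has at least $n+n_+\ge d+1$ positive eigenvalues.

To check ampleness, fix the Jacobian on a hyperplane, and let $W$ be the graph of this restriction. If $\Theta$ is not positive definite on $W$, the slice is empty. Otherwise, take a vector $\tau$ outside the hyperplane and put
$$\omega(t,a)=\min_{\nu\in W}\Theta\big(\nu+(t\tau,a)\big),\qquad(t,a)\in\mathbb R\times\mathbb R^e.$$
The slice is $\{a:\omega(1,a)>0\}$.

Since $\dim W=d-1$, the Schur complement $\omega$ has at least two positive eigenvalues. It therefore has a positive direction with $t=0$. Complete the square in that direction. In suitable affine coordinates, the slice becomes
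$$\{(\beta,a'):\beta^2+\omega'(1,a')>0\},$$
where the quadratic form $\omega'$ still has a positive eigenvalue.

The convex hull of this set is the whole space. Its parts with $\beta\ge0$ and $\beta\le0$ are each path connected, because $|\beta|$ can be increased freely. The two parts meet, because the nonempty open set where $\omega'>0$ contains a point with $t\ne0$. Thus $\mathcal R$ is ample.

The $m$-dimensional subspaces on which $s$ is positive definite form a nonempty open set, so one of them is the graph of a matrix $D_0$. Take $H_0=(f,h)$ and $J_0=\operatorname{diag}(-\alpha(x,u)I,D_0)$, with $\alpha$ continuous and sufficiently large. Gromov's theorem gives the required system.

*Part 2.* At $\xi=0$, (3) requires an $m$-dimensional subspace on which $s\ge0$. For nonsingular $\Pi$, this forces $n_+\ge m$.

Let $n_+=m$. Write $s=|p|^2-|q|^2$, where $(p,q)=\Lambda(v,w)$, $p\in\mathbb R^m$, and $\Lambda$ is invertible. Suppose that $M$ certifies each $\Sigma_k$ and $\Sigma_k\to\Sigma$. Put $(p_k,q_k)(x,u)=\Lambda(u,h_k(x,u))$, and define $p(x,u),q(x,u)$ likewise for the plant.

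At $\xi=0$, (3) gives $|\partial_uq_k\,v|\le|\partial_up_k\,v|$. Hence $|v|\le c|\partial_up_k\,v|$, with $c=\sqrt2\|\Lambda^{-1}\|$.

Fix $(x_0,u_0)$. Lift straight segments through the local diffeomorphism $p_k(x,\cdot)$, starting at $u_0$. For $b$ in a ball independent of $k$, this gives $\ell_k(x,b)$ with
$$p_k(x,\ell_k(x,b))=p_k(x,u_0)+b,\qquad|\ell_k(x,b)-u_0|\le c|b|.$$
The map $\ell_k$ is continuous by uniqueness of lifts, and hence $\mathcal C^1$ by the implicit function theorem. Taking cluster points as $k\to\infty$, and then letting $b\to0$ along rays, shows that $\partial_up(x_0,u_0)$ is onto.

The equation $p(x,u)=\pi$ therefore has a local $\mathcal C^1$ solution $u=\kappa(x,\pi)$. Put $\kappa_k(x,\pi)=\ell_k(x,\pi-p_k(x,u_0))$. Near $(x_0,p(x_0,u_0))$, the values of $\kappa_k$ stay close to $u_0$ and $p(x,\kappa_k)\to\pi$ uniformly. Thus $\kappa_k\to\kappa$ uniformly there.

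Substituting $u=\kappa_k(x,\pi)$ gives uniformly convergent systems with input $\pi$ and output $q$. They are certified by $M$ for the supply $|\delta\pi|^2-|\delta q|^2$. By Lemma 4, their limit satisfies (4), and hence (3). Undoing the substitution gives (3) for $\Sigma$ at $(x_0,u_0)$. ∎

For $n_+>m$, the matrix inequality thus implies no property that is closed under uniform limits, unless every system has that property. Geometrically, Part 1 is a flexibility statement for spacelike graphs. Related results for immersions into indefinite spaces can be found in [11, 15].

## 5 Examples

Consider the planar system with input $u=(r,\theta)\in\mathbb R^2\times\mathbb R^4$ given by
$$\dot x_i=-\tfrac1{10}x_i-\sum_\pm\sin^2(\theta_{i\pm})\tanh(x_i\pm x_{3-i})+r_i,\quad i=1,2,\qquad y=x.\tag{10}$$

**Theorem 9 (A contracting system with no certified neighbor).** *System (10) is incrementally exponentially stable, and its incremental $\mathcal L_2$-gain is at most $10\sqrt6$. Yet there is $\varepsilon>0$ with the following property. If $\hat f\in\mathcal C^1$ satisfies $|\hat f-f|<\varepsilon$ for $|x|<1$, $|u|<2$, then no $\mathcal C^1$ function $M\succ0$ on the unit disc makes all the fields $\hat f(\cdot,u)$, $|u|<2$, nonexpansive.*

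*In particular, no such system has a positive definite certificate, for any output map and any supply with $R\preceq0$.*

*Proof.* The state Jacobian is
$$A=-\tfrac1{10}I-\sum_{i,\pm}\alpha_{i\pm}\,e_i(e_i\pm e_{3-i})^\top,\qquad\alpha_{i\pm}\in[0,1].$$
It is row diagonally dominant with margin $1/10$, and each row of $B$ has norm at most $\sqrt3$. The maximum-norm distance $\Delta$ between two state trajectories therefore satisfies $\dot\Delta\le-\Delta/10+\sqrt3\,|u-\tilde u|$ almost everywhere. Since $|y-\tilde y|\le\sqrt2\,\Delta$, the first two claims follow.

For $\bar x$ near the origin, set one angle $\theta_{i\pm}$ to $\pi/2$ and the others to zero. Choose $r$ so that $\bar x$ is an equilibrium. These four inputs have $|u|<2$. Denote the resulting Jacobians by $A_{i\pm}(\bar x)$, and put $\xi_{i\pm}=e_i\mp2e_{3-i}$. Then $A_{i\pm}(0)\xi_{i\pm}=e_i-\xi_{i\pm}/10$, so every symmetric $P$ satisfies
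$$\sum_{i,\pm}\xi_{i\pm}^\top PA_{i\pm}(0)\xi_{i\pm}=\operatorname{tr}P.$$
By continuity, there is a small closed disc $K$ about the origin such that
$$\sum_{i,\pm}\xi_{i\pm}^\top PA_{i\pm}(\bar x)\xi_{i\pm}\ge\tfrac12\operatorname{tr}P\qquad(\bar x\in K,\ P\succeq0).\tag{11}$$

Suppose that no $\varepsilon$ has the stated property. Then there are $f_k\to f$ on the stated domain, with metrics $M_k$. Scale these so that $\max_K\|M_k\|=1$. The plant is fully actuated on that domain, as is seen by taking $\theta=0$. Proposition 6 gives a continuous limit $M\succeq0$ with $\max_K\|M\|=1$.

Monotonicity of the speed passes to this limit. That is, $|f(x(t),u)|_{M(x(t))}$ is nonincreasing for constant $u$. Take one of the four equilibrium inputs at $\bar x\in K$, with Jacobian $A$. Start at $\bar x+\rho\zeta$, divide by $\rho$, and let $\rho\to0$. This gives
$$|e^{At}A\zeta|_{M(\bar x)}\le|A\zeta|_{M(\bar x)}\qquad(t\ge0).$$
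Since $A$ is invertible, $\xi^\top M(\bar x)A\xi\le0$ for all $\xi$. By (11), $M=0$ on $K$, a contradiction. ∎

**Example 10 (Duffing oscillator).** The oscillator used in [1] is
$$\dot x_1=x_2,\qquad\dot x_2=-ax_2-(b+cx_1^2)x_1+u,$$
considered here on $\mathbb R^2\times\mathbb R$. Any $\mathcal C^2$ function $x_1$ can be produced by a suitable input, and the same holds for $\delta x_1$ in the differential form. Hence A1 holds and all trajectories are regular. The velocities span the plane whenever $x_2\ne0$.

Suppose that the oscillator, with any $\mathcal C^1$ output map, is a uniform limit of second-order models that rest at the origin. Suppose also that these have certificates $M_k\succeq k_1I$ for a common supply with $R\preceq0$. By Theorem 5, the oscillator is differentially dissipative for that supply with a quadratic storage function, however inaccurate the model Jacobians are. ◀

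**Example 11 (An uncontrollable state).** The controllability assumptions in A1 and A3 cannot both be dropped. Append $\dot x_3=0$ to (10), keep the output $(x_1,x_2)$, and take $s=\gamma^2|v|^2-|w|^2$.

At a point $(\bar x,x_3)$ with $\bar x\in K$, apply (4) to the four equilibrium trajectories, with $\delta u=0$ and $\delta x_3=0$. The upper left block $P$ of the storage matrix would satisfy $2\xi^\top PA_{i\pm}\xi\le-|\xi|^2$, contradicting (11). So the conclusion of Theorem 5 fails for every $\gamma$.

We now construct certified models by Perron's triangularization [16]. Put $\vartheta=kx_3$, $e=(\cos\vartheta,\sin\vartheta)$ and $e_\perp=(-\sin\vartheta,\cos\vartheta)$. Let $\Sigma_k$ consist of (10) and
$$\dot x_3=k^{-1}e_\perp^\top A\,e.$$
These models converge to the plant, and their Jacobians are uniformly bounded on compact sets. The line $\mathbb Re$ is transported by $\dot\xi=A\xi$.

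The logarithmic norms of $A$ in $\ell_\infty$ and $\ell_1$ are at most $-1/10$ and $9/10$. By interpolation, $\dot\xi=A\xi$ contracts the $\ell_{20}$ norm at rate $1/20$. Introduce the coordinates
$$\xi_\parallel=\|e\|_{20}\,e^\top\xi,\qquad\xi_\perp=e_\perp^\top\xi/\|e_\perp\|_{20/19}.$$
Here $|\xi_\perp|$ is the $\ell_{20}$ distance from $\xi$ to the line, and $|\xi_\parallel|=\|\xi\|_{20}$ on the line. In these coordinates the dynamics are triangular, with diagonal entries at most $-1/20$ and a bounded off-diagonal entry.

For suitable $c,c'>0$, the form $V=c(\xi_\parallel^2+c'\xi_\perp^2)$ therefore satisfies $\dot V\le-2|\xi|^2$ when $\delta u=0$. Since $B$ is bounded, $V$ defines a positive semidefinite certificate of every $\Sigma_k$, with one $\gamma$ for all $k$. ◀

## 6 Conclusions

For $R\preceq0$, and under A1 with A2 or A3, quadratic differential storage survives uniform approximation by models of the same order. The reason is that the input can connect nearby states of a model exactly, which prevents the storage matrices from oscillating. For system (10), the conservatism of the matrix inequality persists throughout a uniform neighborhood. When the supply matrix has more positive eigenvalues than there are inputs, a uniformly small perturbation makes any system pass the test.

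Two questions remain open. We do not know whether Theorem 5 extends to reachable plants whose velocities do not span, when the model Jacobians are unbounded. We also obtain smooth approximate solutions of (3) only for fully actuated plants. In general, the inherited storage matrix is only shown to be locally bounded and almost everywhere continuous.

## Appendix: Two auxiliary lemmas

**Lemma 12 (Exact connection).** *Let $E$ be a $\mathcal C^1$ map into $\mathbb R^n$ whose Jacobian at $a$ has rank $n$. Let continuous maps $E_k$ converge to $E$ uniformly near $a$. If $z_k\to E(a)$, then there are $a_k\to a$ with $E_k(a_k)=z_k$ for all large $k$.*

*Proof.* After composing with a local right inverse of $E$, we may assume that $E$ is the identity. The map $b\mapsto b-E_k(b)+z_k$ sends a fixed small closed ball about $a$ into a concentric ball whose radius tends to zero. Brouwer's theorem gives a fixed point $a_k$. ∎

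**Lemma 13 (Null sets along a flow).** *Let $\phi_t$ be the flow from time zero, on an open set $N$, of a field $g(t,x)$ with $g$ and $\partial_xg$ continuous. If almost every forward trajectory meets a Borel set $Z\subseteq N$ at only countably many times, then $Z$ has measure zero.*

*Proof.* By Fubini's theorem, $\phi_t^{-1}(Z)$ has measure zero for almost every small $t>0$. Choose such times $t_j\to0$. The maps $\phi_{t_j}$ are $\mathcal C^1$, so they preserve null sets, and their images cover $N$. ∎
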